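# Geometric Analysis of Manifold Clustering by Projection: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-expressive methods cluster a union of manifolds by writing each sample as a sparse combination of the others. Shinde, Ding, Robinson and Vidal gave geometric conditions intended to ensure that this combination is nonzero and uses only samples from the correct manifold. Their theorem cannot be proved at its printed strength, because it is false: we give a counterexample with seven samples, their own weights, and two manifolds that can be arbitrarily far apart. Their argument relies on a feasibility condition that does not follow from the hypotheses. With this condition added, we prove the theorem with all constants unchanged, in a few lines, by projecting a point onto a cylinder. We also determine exactly when the printed implication is valid, correct its curvature-based version, and give a distance-based guarantee that needs no feasibility condition.

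## 1 Introduction

In manifold clustering, one receives samples from several low-dimensional manifolds and must decide which samples belong together. For linear subspaces, sparse subspace clustering [2] does this by expressing each sample through the others with an $\ell_1$ penalty. Soltanolkotabi and Candès [4] explained its success in terms of an inradius and a dual direction, and Wang and Xu [5] extended their analysis to noisy data.

For curved manifolds, Elhamifar and Vidal [3] weighted the penalty so that nearby samples are cheaper. Shinde, Ding, Robinson and Vidal [1] studied a relaxation of that model,

$$\min_c\ \sum_{j=1}^N w_j|c_j|+\frac{\lambda}{2}\|\bar y-\bar Xc\|^2. \tag{WMC}$$

Here $\lambda>0$, the weights $w_j$ are positive, and a bar appends a constant coordinate to a sample. Their main theorem [1, Lemma 1] gives an interval of values of $\lambda$ for which every solution is claimed to be nonzero and supported on the manifold containing $y$. A curvature estimate [1, Lemma 2] converts it into a sampling condition [1, Lemma 3].

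Their proof passes through a reduced primal–dual pair, a certificate lemma adapted from [5], a theorem on polar bodies, and a separate argument that the solution is nonzero. The certificate is built from the nearest neighbors of $y$ on its own manifold and is tested against the other manifolds. It is never tested against the remaining samples on the manifold of $y$. This raises the following question.

**Question 1.** *How much of the guarantee in [1] is true, and does that part have a direct proof?*

### 1.1 Contributions

- *Proof:* We prove the main theorem with its original constants and the omitted test as a hypothesis (Lemma 1). The complete proof is Appendix A.1. It invokes no duality theorem, certificate lemma or theorem on polar bodies.
- *Counterexample:* Adding a hypothesis means that we fall short of the printed statement. This is unavoidable, since one configuration refutes Lemmas 1, 2 and 3 of [1] (Lemma 5). We also find the necessary and sufficient form of the added hypothesis (Lemma 6).
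- *Geometry:* We correct the curvature-based results (Lemmas 2 and 3). We also show that dense sampling and separation alone suffice on a different, explicit interval of $\lambda$ (Lemma 4).

Viewing a lasso residual as a projection is a known idea [7]. Appendix B attributes this and the other ingredients.

### 1.2 Notations

The samples $x_1,\dots,x_N$ lie on manifolds $\mathcal M_1,\dots,\mathcal M_L\subset\mathbb R^D$ of dimensions $d_1,\dots,d_L$, and $y\in\mathcal M_1$ is a further sample. The set $I\subset[N]$ indexes the samples on $\mathcal M_1$, and $K=[N]\setminus I$ is nonempty. For a fixed $\eta>0$, put $\bar x=(x,\sqrt\eta)$ and $\bar X=[\bar x_1,\dots,\bar x_N]$. All norms are Euclidean.

**Outline.** Section 2 states the guarantees, Section 3 shows why a correction is needed, and Section 4 concludes. The proofs are in Appendix A.

## 2 Model and Theoretical Analysis

### 2.1 Definitions and assumptions

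The first four definitions reproduce the quantities of [1].

**Definition 1 (Manifold preserving).** A vector $c$ is *manifold preserving* if $c_k=0$ for all $k\in K$.

**Definition 2 (Neighbors and their subspace).** Let $\zeta$ be the radius of the smallest closed ball about $y$ that contains $d_1+1$ samples of $\mathcal M_1$. Let $J\subset I$ index the samples of $\mathcal M_1$ in this ball. Put
$$\mathcal S=\operatorname{aff}\{x_j:j\in J\},\qquad \bar{\mathcal S}=\operatorname{span}\{\bar x_j:j\in J\}.$$
Write $P$ and $P^\perp$ for the orthogonal projections onto $\bar{\mathcal S}$ and its orthogonal complement.

**Definition 3 (Inradius).** Let $r>0$ be the radius of the largest ball of $\bar{\mathcal S}$ contained in $Q=\operatorname{conv}\{\pm\bar x_j/w_j:j\in J\}$. Since $Q$ is convex and symmetric, this ball can be centered at $0$.

**Definition 4 (Dual direction and margin).** For $T\subset[N]$, let $\nu_T$ be the point nearest to $\lambda\bar y$ in
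$$C_T=\{u\in\mathbb R^{D+1}:|\langle\bar x_j,u\rangle|\le w_j\text{ for all }j\in T\}.$$
The *dual direction* is $\nu^*=\nu_J$. Assuming $P\nu^*\ne0$, as the formulas of [1] also require, put
$$v=\frac{P\nu^*}{\|P\nu^*\|},\qquad \gamma=\min_{k\in K}\frac{w_kr-|\langle\bar x_k,v\rangle|}{\|\bar x_k\|}.$$

In [1], $\nu^*$ is defined as the maximizer of $\langle\bar y,u\rangle-\|u\|^2/(2\lambda)$ over $C_J$. Completing the square shows that the two definitions agree. Our $r$ and $\gamma$ are called $r^W$ and $\gamma^W$ there.

The standing assumptions of [1] are that each $\mathcal M_l$ is smooth and carries at least $d_l+2$ noiseless samples, and that $\dim\mathcal S=d_1$. Our counterexample satisfies them. The proof of Lemma 1 does not use them.

### 2.2 Manifold-preserving: conditions on the inradius and margin

**Lemma 1.** *Let $\lambda>0$ and $\delta\ge\operatorname{dist}(y,\mathcal S)$, and suppose that*
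$$\gamma>0\qquad\text{and}\qquad\delta<\|\bar y\|\frac{\gamma}{1+\gamma}.\tag{2.1}$$

*(a) The interval*
$$(\lambda^l,\lambda^u)=\left(\frac1{r(\|\bar y\|-\delta)},\ \frac{\gamma}{r\delta}\right)$$
*is well defined and nonempty, where $\lambda^u=\infty$ if $\delta=0$.*

*(b) If $\lambda\in(\lambda^l,\lambda^u)$, then every optimal solution of (WMC) is nonzero.*

*(c) If $\lambda\in(\lambda^l,\lambda^u)$ and*
$$|\langle\bar x_j,\nu^*\rangle|\le w_j\quad\text{for all }j\in I\setminus J,\tag{F}$$
*then every optimal solution of (WMC) is manifold preserving.*

The printed theorem [1, Lemma 1] is this statement with $\delta=\operatorname{dist}(y,\mathcal S)$ and without (F).

**Remark 1.** Condition (F) is already used in [1, Appendix A.2], where $\nu^*$ is treated as feasible for the full dual problem. The certificate lemma there involves an index set $A$. Equation (A.36) checks one of its hypotheses with $A=J$, while (A.37) checks another with $A=I$. The indices in $I\setminus J$ are therefore missed, and (F) is exactly what is required of them. Lemma 1 thus covers every instance in which the certificate of [1] is valid.

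Condition (F) involves no sample from the other manifolds. It holds, for example, when $y=0$, $\eta=1$, $\lambda>1$, $w_j=\|x_j\|$, and the samples of $\mathcal M_1$ are the points $\pm1,\dots,\pm m$ of a coordinate axis. In that case $\nu^*=\bar y$.

### 2.3 Manifold-preserving: conditions on curvature

In [1], the curvature $\kappa$ is the reciprocal of the radius of the largest internal tangent circle at $y$. We make this precise in all dimensions as follows.

**Definition 5 (Curvature bound).** A number $\kappa>0$ is a *curvature bound* at $y$ if no open ball of radius $1/\kappa$ tangent to $\mathcal M_1$ at $y$ contains a neighbor $x_j$, $j\in J$. Equivalently, for every unit normal $n$ to $\mathcal M_1$ at $y$,
$$|\langle x_j-y,n\rangle|\le\frac\kappa2\|x_j-y\|^2\qquad(j\in J).\tag{2.2}$$

If $\mathcal M_1$ is closed and has finite positive reach, then (2.2) holds with $\kappa=1/\operatorname{reach}(\mathcal M_1)$ [11, Theorem 4.18].

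Under the hypothesis $\operatorname{reach}(\mathcal M_1)\ge\zeta$, [1, Lemma 2] asserts that
$$\operatorname{dist}(y,\mathcal S)\le\delta_\kappa:=\frac1\kappa-\sqrt{\frac1{\kappa^2}-\zeta^2}.\tag{2.3}$$
This fails even on a round sphere (Lemma 5). A valid bound must take account of how the neighbors are arranged around $y$.

**Definition 6 (Extrapolation factor).** Consider coefficients $(\alpha_j)_{j\in J}$ such that $\sum_j\alpha_j=1$ and $\sum_j\alpha_j(x_j-y)$ is normal to $\mathcal M_1$ at $y$. Let $\Lambda$ be the least possible value of $\sum_j|\alpha_j|$, with $\Lambda=\infty$ if no such coefficients exist.

Thus $\Lambda=1$ exactly when $y$ lies in the convex hull of the projections of its neighbors onto the affine tangent space.

**Lemma 2.** *If $\kappa$ is a curvature bound at $y$, then $\operatorname{dist}(y,\mathcal S)\le\Lambda\kappa\zeta^2/2$. In particular, (2.3) holds if $\Lambda=1$ and $\kappa\zeta\le1$.*

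Lemma 1 accepts any upper bound $\delta$ on $\operatorname{dist}(y,\mathcal S)$, so the next result follows by substitution.

**Lemma 3.** *If $\kappa$ is a curvature bound at $y$, then Lemma 1 holds with $\delta=\Lambda\kappa\zeta^2/2$. If $\Lambda=1$ and $\kappa\zeta\le1$, it also holds with $\delta=\delta_\kappa$.*

The printed version [1, Lemma 3] takes $\delta=\delta_\kappa$ and assumes $\operatorname{reach}(\mathcal M_1)\ge\zeta$, with neither (F) nor a condition on $\Lambda$. It also has $\|\bar y\|^2$ in place of $\|\bar y\|$ in (2.1), apparently a misprint.

### 2.4 Manifold-preserving: conditions on distances

The qualitative conclusion of [1] is that dense sampling and separation lead to manifold-preserving solutions. This remains true without (F) if the interval is changed.

**Lemma 4.** *Let $w_j=\|x_j-y\|>0$ and $\rho=\min_{j\in I}w_j$. Suppose that $\|\bar y\|\ge3\rho$ and that $w_k\ge5\rho$ for all $k\in K$. Then every optimal solution of (WMC) is nonzero and manifold preserving whenever $\lambda$ lies in the nonempty range*
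$$\frac{\rho}{\|\bar y\|(\|\bar y\|-\rho)}<\lambda\le\frac1{4\rho}.$$

The requirement on $\|\bar y\|$ can always be met by taking $\eta\ge9\rho^2$.

**Remark 2.** The linear weights of [1] are the distances $\|x_j-y\|$ divided by their sum. This normalization has no effect on our conclusions. Dividing all weights and $\lambda$ by $\sigma>0$ divides the objective, $\nu^*$, $1/r$, $\lambda^l$ and $\lambda^u$ by $\sigma$. It leaves $\gamma$ and the optimal solutions unchanged.

## 3 Counterexample and Sharpness

### 3.1 Synthetic data on which the printed results fail

Take $D=3$, $\eta=1$, $y=0$, $\lambda=30$ and $w_j=\|x_j\|$. Let $\mathcal M_1$ be the horizontal coordinate plane, with samples
$$x_1=(3,0,0),\quad x_2=(4,3,0),\quad x_3=(4,-3,0),\quad x_4=(0,-6,0).$$
Fix any $h\ge4$. Let $\mathcal M_2$ be the line $\{(27/8,t,h):t\in\mathbb R\}$, with samples $x_5,x_6,x_7$ at $t=2h,3h,4h$. The manifolds are at distance $h$, and every sample on $\mathcal M_2$ is farther from $y$ than every sample on $\mathcal M_1$.

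For a curved version, replace the plane by the sphere of radius $R$ centered at $(0,0,-R)$. Move $x_1,\dots,x_4$ vertically onto its upper half and recompute the weights.

**Lemma 5.** *(a) The planar data satisfy all hypotheses of [1, Lemma 1], including $\lambda\in(\lambda^l,\lambda^u)$. No optimal solution is manifold preserving.*

*(b) For all sufficiently large $R$, the spherical data satisfy all hypotheses of [1, Lemmas 1, 2 and 3], with $\lambda^u$ finite. No optimal solution is manifold preserving, and (2.3) is false.*

In the planar data, the homogenized samples of $\mathcal M_2$ are orthogonal to $\nu^*$, which is the best case for the margin $\gamma$. However, $x_4$ violates (F). It changes the direction of the residual, and the new residual correlates strongly with $\mathcal M_2$.

### 3.2 Understanding condition (F)

Condition (F) says that $\nu_I=\nu^*$. The next result determines how far it can be weakened when the weights are arbitrary.

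**Lemma 6.** *Fix $y$, the samples on $\mathcal M_1$ and their weights. Suppose that $\delta=\operatorname{dist}(y,\mathcal S)<\|\bar y\|$ and $\lambda>\lambda^l$, and put*
$$Z=\{tv+e:\ |t|\le1/r,\ \|e\|\le\lambda\delta\}.$$
*The following are equivalent.*

*(i) $\nu_I\in Z$.*

*(ii) For every choice of the other samples and their positive weights such that (2.1) holds and $\lambda<\lambda^u$, all optimal solutions of (WMC) are manifold preserving.*

*Moreover, (F) implies (i).*

## 4 Discussion

Both endpoints of the interval in [1] come from the cylinder $C_J$. The lower endpoint places $\lambda\bar y$ outside the cylinder. The upper endpoint makes its projection satisfy strictly the constraints of the other manifolds. Neither endpoint controls the constraints indexed by $I\setminus J$, so a further hypothesis is needed.

Lemma 4 avoids that hypothesis and supplies the explicit choice $\lambda=1/(4\rho)$, but it gains nothing from small curvature. We leave open how far curvature and sampling assumptions alone can enlarge its interval.

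## A Proofs

### A.1 Proof of Lemma 1

Call $\nu=\lambda(\bar y-\bar Xc)$ the *residual* of $c$. If $c$ is optimal, then minimality in each coordinate $c_j$ gives
$$|\langle\bar x_j,\nu\rangle|\le w_j\qquad\text{and}\qquad c_j\langle\bar x_j,\nu\rangle=w_j|c_j|.\tag{A.1}$$
The following is the weighted form of [7, Lemma 3], with the same proof.

**Proposition 1.** *If $c$ is supported in $T$ and satisfies (A.1) for all $j\in T$, then its residual is $\nu_T$.*

*Proof.* The residual $\nu$ lies in $C_T$, and every $u\in C_T$ satisfies
$$\langle\lambda\bar y-\nu,u-\nu\rangle=\lambda\sum_{j\in T}\bigl(c_j\langle\bar x_j,u\rangle-w_j|c_j|\bigr)\le0.$$
Hence $\|\lambda\bar y-u\|\ge\|\lambda\bar y-\nu\|$. $\square$

*Proof of Lemma 1.* If $u\in C_J$, then $\langle q,u\rangle\le1$ for all $q\in Q$. Maximizing over the ball of radius $r$ in $Q$ gives
$$\|Pu\|\le1/r\qquad(u\in C_J).\tag{A.2}$$
The constraints defining $C_J$ do not involve $P^\perp u$, so projection onto this cylinder leaves that component unchanged. Also, $z\in\mathcal S$ implies $\bar z\in\bar{\mathcal S}$, and $\|\bar y-\bar z\|=\|y-z\|$. Therefore
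$$P^\perp\nu^*=\lambda P^\perp\bar y\qquad\text{and}\qquad\|P^\perp\bar y\|\le\delta.\tag{A.3}$$

(a) Condition (2.1) gives $0\le\delta<\gamma(\|\bar y\|-\delta)$ with $\gamma>0$. Hence $0<\lambda^l<\lambda^u$.

(b) By (A.3) and $\lambda>\lambda^l$, we have $\|P(\lambda\bar y)\|\ge\lambda(\|\bar y\|-\delta)>1/r$. So $\lambda\bar y\notin C_J$ by (A.2), and $c=0$ violates (A.1).

(c) By (A.2), (A.3) and $\lambda r\delta<\gamma$, every $k\in K$ satisfies
$$|\langle\bar x_k,\nu^*\rangle|\le\frac{|\langle\bar x_k,v\rangle|}{r}+\lambda\delta\|\bar x_k\|<w_k.\tag{A.4}$$
Together with (F), this puts $\nu^*$ in $C_{[N]}$. It is the nearest point to $\lambda\bar y$ in the larger set $C_J$, so $\nu^*=\nu_{[N]}$. By Proposition 1, it is the residual of every optimal $c$. Now (A.1) and (A.4) force $c_k=0$ for all $k\in K$. $\square$

### A.2 Proof of Lemma 2

Assume $\Lambda<\infty$, and choose coefficients $\alpha_j$ that attain it. Then $z=\sum_j\alpha_jx_j$ lies in $\mathcal S$. If $z=y$, the distance is zero. Otherwise $n=(z-y)/\|z-y\|$ is a unit normal at $y$, and (2.2) gives
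$$\operatorname{dist}(y,\mathcal S)\le\|z-y\|=\sum_j\alpha_j\langle x_j-y,n\rangle\le\Lambda\kappa\zeta^2/2.$$
If $\kappa\zeta\le1$, then $\delta_\kappa=\kappa\zeta^2/(1+\sqrt{1-\kappa^2\zeta^2})\ge\kappa\zeta^2/2$, which proves the second claim. $\square$

### A.3 Proof of Lemma 4

The lower endpoint is at most $1/(6\rho)$, so the range is nonempty. Choose $i\in I$ with $w_i=\rho$, and let $c$ be optimal with residual $\nu$. By (A.1), $\langle\lambda\bar y-\nu,\nu\rangle=\lambda\sum_jw_j|c_j|\ge0$. Hence
$$\|\nu\|^2\le\lambda\langle\bar x_i,\nu\rangle+\lambda\langle\bar y-\bar x_i,\nu\rangle\le\lambda\rho(1+\|\nu\|)\le\tfrac14(1+\|\nu\|),$$
which gives $\|\nu\|<2/3$. For $k\in K$ it follows that
$$|\langle\bar x_k,\nu\rangle|\le\rho+\|x_k-x_i\|\,\|\nu\|<\rho+\tfrac23(w_k+\rho)\le w_k.$$
Thus $c_k=0$ by (A.1). Finally, $\langle\bar x_i,\lambda\bar y\rangle\ge\lambda\|\bar y\|(\|\bar y\|-\rho)>\rho$, so $c=0$ violates (A.1). $\square$

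### A.4 Proof of Lemma 5

In the planar data, $\bar y=(0,0,0,1)$ and $(w_1,w_2,w_3,w_4)=(3,5,5,6)$. Thus $J=\{1,2,3\}$, $\zeta=5$, $\mathcal S=\mathcal M_1$ and $\operatorname{dist}(y,\mathcal S)=0$.

**Computing the projections.** We claim that
$$\nu^*=(-8,0,0,27),\qquad\nu_I=\tfrac15(-19,7,0,72).$$
These two vectors have the following inner products with the homogenized samples.

| sample $x$ | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $(27/8,t,h)$ |
|---|---|---|---|---|---|
| weight | $3$ | $5$ | $5$ | $6$ | $\sqrt{(27/8)^2+t^2+h^2}$ |
| $\langle\bar x,\nu^*\rangle$ | $3$ | $-5$ | $-5$ | $27$ | $0$ |
| $\langle\bar x,\nu_I\rangle$ | $3$ | $17/5$ | $-5$ | $6$ | $\frac75(t+\frac98)$ |

They also satisfy
$$30\bar y-\nu^*=4\bar x_1-\tfrac12\bar x_2-\tfrac12\bar x_3,\qquad 30\bar y-\nu_I=\tfrac1{75}(1787\bar x_1-1269\bar x_3+652\bar x_4).\tag{A.5}$$
Each coefficient in (A.5) belongs to a tight constraint and has the sign of the corresponding inner product. So (A.1) holds on $J$ for the first vector and on $I$ for the second. Proposition 1 proves the claim.

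**Checking the hypotheses.** The set $Q$ is an octahedron. Its facets lie in the planes $\langle\cdot,u\rangle=1$, where $u\in\bar{\mathcal S}$ solves $\langle\bar x_j,u\rangle=\pm w_j$ for $j=1,2,3$. The eight solutions are
$$\pm(-8,0,0,27),\qquad\pm(2,0,0,-3),\qquad\pm(-3,\pm\tfrac53,0,12).$$
The largest norm among them is $1/r=\sqrt{793}$. The table gives $\gamma=\min_{k\in K}w_kr/\|\bar x_k\|>0$. Hence (2.1) holds with $\delta=0$, and
$$\lambda^l=\sqrt{793}<30<\infty=\lambda^u.$$

**Failure of the conclusion.** For $h\ge4$ and $t\ge2h$,
$$(27/8)^2+t^2+h^2\le t^2+2h^2\le\tfrac32t^2<\left(\tfrac75t\right)^2.$$
The table therefore gives
$$\langle\bar x_k,\nu_I\rangle>w_k\qquad(k\in K).\tag{A.6}$$
Optimal solutions exist because the objective is continuous and coercive. A manifold-preserving one would have residual $\nu_I$ by Proposition 1, and then (A.6) would contradict (A.1). This proves (a).

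**Passing to the sphere.** Here $\kappa=1/R$ and $\operatorname{reach}(\mathcal M_1)=R$. As $R\to\infty$, the samples and weights converge to the planar ones. So $J=\{1,2,3\}$ for large $R$, and $\zeta\to5$.

In each identity of (A.5), the three vectors $\bar x_j$ are linearly independent. The three tight constraints thus form a nonsingular linear system for the coefficients, and its solution varies continuously with the data. The coefficient signs persist for large $R$, as does the strict inequality $|\langle\bar x_2,\nu_I\rangle|<w_2$. By Proposition 1, $\nu^*$ and $\nu_I$ converge to their planar values. So do $P$ and the eight facet vectors, and hence $r$ and $\gamma$. In particular, (A.6) persists, and no optimal solution is manifold preserving.

The point $(a,b,0)$ moves to height $-(a^2+b^2)/(2R)+O(R^{-3})$. Hence $\mathcal S$ contains
$$4x_1-\tfrac32x_2-\tfrac32x_3=\left(0,0,\frac{39}{2R}+O(R^{-3})\right).$$
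The normal direction of $\mathcal S$ tends to the vertical, so
$$R\operatorname{dist}(y,\mathcal S)\to\frac{39}2,\qquad\text{whereas}\qquad R\,\delta_\kappa\to\frac{25}2.$$
Thus (2.3) fails for large $R$, although $\operatorname{reach}(\mathcal M_1)\ge\zeta$.

Both $\operatorname{dist}(y,\mathcal S)$ and $\delta_\kappa$ are positive for large $R$ and tend to zero. With either one as $\delta$, condition (2.1) eventually holds, $\lambda^l\to\sqrt{793}$, and $\lambda^u$ is finite and tends to infinity. Since $\|\bar y\|=1$, the extra square in [1, Lemma 3] has no effect. This proves (b). $\square$

### A.5 Proof of Lemma 6

As in Lemma 1(b), $\lambda\bar y\notin C_J$. Some constraint of $C_J$ is therefore tight at $\nu^*$, so $P\nu^*\ne0$ and $v$ is defined. By (A.2) and (A.3), $\nu^*\in Z$. Since (F) gives $\nu_I=\nu^*$, it implies (i).

The set $Z$ is compact, convex and symmetric, with support function
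$$g(a)=\max_{u\in Z}\langle a,u\rangle=|\langle a,v\rangle|/r+\lambda\delta\|a\|.$$
Given $\lambda>\lambda^l>0$, the hypotheses in (ii) are equivalent to $\lambda r\delta<\gamma$. This in turn says that $g(\bar x_k)<w_k$ for all $k\in K$.

If (i) holds, these inequalities give $|\langle\bar x_k,\nu_I\rangle|<w_k$ for all $k\in K$. Then $\nu_I=\nu_{[N]}$, and Proposition 1 and (A.1) give (ii).

If (i) fails, separating $\nu_I$ from $Z$ yields a vector $a$ with $|\langle a,\nu_I\rangle|>g(a)$. This inequality survives small perturbations and nonzero scalings of $a$. It therefore holds for $a=\bar x$ with $x$ in some nonempty open subset of $\mathbb R^D$. Place the other samples in that set, and choose their weights so that $g(\bar x_k)<w_k<|\langle\bar x_k,\nu_I\rangle|$. The hypotheses in (ii) then hold. A manifold-preserving optimal solution would have residual $\nu_I$ and would violate (A.1). Hence (ii) fails. $\square$

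## B Review of Related Arguments

**Dual certificates.** The model and the constants in Lemma 1 are those of [1]. The inradius and dual direction go back to [4], and the splitting of $\nu^*$ into two components in (A.4) follows [5] and [1]. Tsakiris and Vidal [6] give a brief proof for linear subspaces, which cites the certificate lemma of [5]. In [4, 5, 6], the reduced problem keeps every sample of the correct subspace, so the analogue of (F) is automatic and our counterexample does not affect those results. We know of no earlier correction or alternative proof of the results in [1].

**Projections and screening.** Proposition 1 is the argument of Tibshirani and Taylor [7]. Safe screening rules [8, 9] identify zero coefficients by enclosing this projection in a known region, and Lemmas 4 and 6 use the same principle. You, Li, Robinson and Vidal [10] describe in similar terms when added columns change an elastic net solution. Replacing the inradius by a quantity that depends on a single well-placed sample, as in Lemma 4, has a precedent in [6].

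**Tangent approximation.** Inequality (2.2) is Federer's [11]. In manifold reconstruction, it is well known that the angle between a simplex and the tangent space depends on the shape of the simplex; see the use of Whitney's angle bound in [12, Appendix A]. The factor $\Lambda$ in Lemma 2 expresses the same dependence.
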